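\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathrm{R}}
\newcommand{\Rsc}{\mathrm{R}_{\mathrm{sc}}}
\newcommand{\Ropt}{\mathrm{R}_{\mathrm{opt}}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\tr}{\mathrm{tr}}

\title{How Much Can a Per-Point Score Cover?\\
The Interaction Gap for Arbitrary Mode Sizes and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data are often chosen by scoring every point and keeping the $k$ highest
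scores. \citet{bai2026} computed what this rule loses to adaptive coverage when the
pool consists of latent modes of equal size and equal cost. We remove both
equalities and show that \textbf{in every finite pool, an explicit water-filling
formula gives the risk of the best per-point score to within the cost of one mode}.

\emph{The theory} bounds the error of the formula by $1/e+1/m_-$ times the largest
mode cost, where $m_-$ is the smallest size of a redundant mode. The bound does not
grow with the budget, the pool or the number of modes. A second bound, scaled by the
marginal value of one more point, keeps the formula accurate under heavy-tailed
costs. Both bounds have optimal leading constants. We also determine exactly which
instances have a positive gap.

\emph{The consequence for class balance} is that $C$ label quotas improve on the
formula by at most $C$ times the first bound. With $r$ large equal modes and budget
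$r$, the best balanced score under the best grouping of the modes into $C$ classes
misses about $(r-C)/e$ modes.

\emph{The scope} is scores whose noise is independent across points. The formula
extends to soft modes at any noise level and, with a larger constant, to all
coverage objectives, including facility location.
\end{abstract}

\section{Introduction}

Methods such as Data Shapley \citep{ghorbani2019} and influence functions
\citep{koh2017} attach one number to each training point. Selecting the top $k$
points by such a number wastes budget on a redundant pool, because similar points
get similar scores and are taken together. \citet{bai2026} measured this waste in a
latent-mode model. The pool splits into $r$ modes, and the learner pays $\rho$ for
each mode from which no point is selected. If every mode has $m$ points, their main
theorem says that a symmetric score has excess risk $\rho\,\delta_N(k)$ over greedy
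coverage, where $N=rm$ and
\begin{equation}\label{eq:delta}
\delta_N(k)=\min(k,r)-r\Big(1-\tbinom{N-m}{k}\big/\tbinom Nk\Big).
\end{equation}
They state the same quantity as a lower bound for all \emph{non-coordinated} scores,
whose noise is independent across points.

That result depends on symmetry. When all modes are alike, the best score is pure
noise and the problem is one of counting. When modes differ, a score can profit from
favoring rare or costly modes. Bai and Zhi give an example in which their bound
reverses, and they claim no bound for unequal modes. Yet this is the case in which a
valuation has something to say. We ask how well the \emph{best} non-coordinated
score can do there. This is an optimization over one arbitrary noise distribution
per mode, and we show that a convex program with a single multiplier solves it up to
a bounded error.

\paragraph{Contributions.}
\begin{itemize}\itemsep2pt
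\item \textbf{The gap for all sizes and costs (\S\ref{sec:main}).}
Theorem~\ref{thm:main} gives the optimal risk up to less than one mode's cost, with
sharp leading constants, and a logistic-noise score that attains the formula. It
also gives the exact positivity range and the exact large-pool limit. Under
power-law costs it yields the asymptotic ratio between the best score and greedy
coverage (Corollary~\ref{cor:zipf}).
\item \textbf{The value of a label (\S\ref{sec:ext}).} Theorem~\ref{thm:quota}
covers class-balanced selection, which earlier bounds exclude. Each quota is worth
at most about $1/e$ of a mode, and this rate is attained.
\item \textbf{Beyond hard modes (\S\ref{sec:ext}, \S\ref{sec:scope}).} We treat soft
modes without a small-noise assumption, and overlapping modes. We also give a
two-sided answer, at budget $k=r$, to a question of Bai and Zhi about partially
aligned representations.
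\end{itemize}

\paragraph{Roadmap.} \S\ref{sec:setup} defines the scores and the water-filling
risk. \S\ref{sec:gap} states the main theorem, its extensions and its boundaries.
\S\ref{sec:related} discusses earlier work. All proofs are in the appendix.

\section{Scores and the water-filling risk}\label{sec:setup}

\noindent\emph{Purpose of this section.} We define the quantity to be computed, the
least risk of any per-point score, and the formula that will compute it.

\paragraph{The model.} The pool $P$ has $N$ points and is partitioned into modes
$P_1,\dots,P_r$. Mode $j$ has size $m_j\ge1$ and cost $\rho_j>0$, and
\[
\R(S)=\sum_{j=1}^r\rho_j\,\one[S\cap P_j=\emptyset].
\]
A mode is \emph{redundant} if $m_j\ge2$. Write $\rmax=\max_j\rho_j$ and
$m_+=\max_jm_j$, and let $m_-$ be the smallest size of a redundant mode ($\infty$ if
there is none). The least risk $\Ropt(k)$ of a $k$-set is the sum of the $(r-k)_+$
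smallest costs. Greedy coverage attains it.

\begin{definition}[non-coordinated scores, after \citealp{bai2026}]\label{def:nc}
A random score $(v_i)_{i\in P}$ is \emph{non-coordinated} if, given some shared
random variable $\omega$, the $v_i$ are independent, atomless, and identically
distributed within each mode.
\end{definition}

\noindent The score law of each mode is arbitrary and may be tuned to the sizes, the
costs and the budget. The class includes every mode-constant valuation with random
tie-breaking. Let $S_v$ be the set of the $k$ highest scores, and define
\[
\Rsc(k)=\inf_{v\text{ non-coordinated}}\E\,\R(S_v),\qquad
\Gamma(k)=\Rsc(k)-\Ropt(k).
\]
We call $\Gamma(k)$ the \textbf{interaction gap}.

\paragraph{The water-filling risk.} Suppose that each point of mode $j$ were kept
independently with probability $u_j$, and that the budget had to hold only on
average. The best risk at budget $s$ would be
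\begin{equation}\label{eq:W}
W(s)=\min\Big\{\sum_j\rho_j(1-u_j)^{m_j}:\ u\in[0,1]^r,\ \sum_jm_ju_j\le s\Big\}.
\end{equation}
This program is convex. For $1\le k<N$ it has a Lagrange multiplier
$\lambda\in(0,\rmax]$, the marginal value of one more point, with
\begin{equation}\label{eq:dual}
W(k)=\sum_jh_j-\lambda k,\qquad
h_j=\min_{0\le u\le1}\big\{\rho_j(1-u)^{m_j}+\lambda m_ju\big\}.
\end{equation}
The minimizer spends the whole budget and has
\begin{equation}\label{eq:water}
1-u_j=\min\big\{1,(\lambda/\rho_j)^{1/(m_j-1)}\big\}\qquad(m_j\ge2).
\end{equation}
A singleton is kept if $\rho_j>\lambda$ and dropped if $\rho_j<\lambda$. Thus
computing $W(k)$ takes a one-dimensional search over $\lambda$.

\section{The interaction gap}\label{sec:gap}

\noindent\emph{Purpose of this section.} \S\ref{sec:main} contains the main result
and can be read by itself. \S\ref{sec:ext} adds quotas, soft modes and overlapping
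modes. \S\ref{sec:scope} shows which parts cannot be improved.

\subsection{Arbitrary sizes and costs}\label{sec:main}

\begin{theorem}[interaction gap for arbitrary modes]\label{thm:main}
Take any sizes, any costs and any budget $1\le k<N$. Put
\[
\gamma=\frac1e+\frac1{m_-}<0.87,\qquad b=1+\ln\frac{\rmax}{\lambda}.
\]
\emph{(a) Size of the gap.} There is a non-coordinated score with
$\E\,\R(S_v)\le W(k)$, and
\begin{equation}\label{eq:main}
W(k)-\min\big\{\gamma\rmax,\ \lambda\,(b+5b^{2/3})\big\}\ \le\ \Rsc(k)\ \le\ W(k).
\end{equation}
In addition, $\Rsc(k)\ge W(k+m_+-1)$.

\noindent\emph{(b) Positivity range.} $\Gamma(k)=0$ if and only if either
$k>N-m_+$, or $k<r$ and some choice of $k$ costliest modes contains at most one
redundant mode.

\noindent\emph{(c) Large pools.} Let
$W_\infty(k)=\min_p\sum_j\rho_j(1-p_j)^k$, the minimum being over probability
vectors $p$. If every $m_j\ge m\ge2$, then
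\[
W_\infty(k)-\frac{\binom k2}{m-1}\sum_j\rho_j\ \le\ \Rsc(k)\ \le\ W_\infty(k).
\]
\end{theorem}

\noindent So $\Gamma(k)$ equals the explicit quantity $W(k)-\Ropt(k)$ up to less than
one mode's cost, whereas $\Gamma(k)$ itself can be proportional to $r$. For equal
modes of size $m\ge2$, part (b) gives the range $2\le k\le N-m$ of \citet{bai2026},
and part (c) gives their limit $\rho r(1-1/r)^k$. Their example with nine singletons
and one large mode falls under the second case of (b).

\paragraph{Why the theorem holds.} For the upper bound, add logistic noise to
suitable mode offsets. The resulting top-$k$ set has the inclusion probabilities
\eqref{eq:water} and is negatively associated, so it does at least as well as
independent sampling (App.~\ref{app:designs}).

The lower bound must limit how much a fixed sample size can help, for all modes at
once and for every noise law. Given the first rejected point and its score, top-$k$
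is independent sampling conditioned on size $k$. We show that the advantage of a
mode under this law is at most about $1/e$ times the increase in its expected count
as the budget rises from $k-1$ to $k$. These increases sum to one, which gives the
error $\gamma\rmax$ (App.~\ref{app:cut}). The other error term comes from counting
the points ranked just below the cutoff (App.~\ref{app:near}). Parts (b) and (c) are
proved in App.~\ref{app:exact}.

\medskip
Two corollaries illustrate the two error terms. The first shows that unequal sizes
do not remove the gap.

\begin{corollary}[the gap counts redundant modes]\label{cor:count}
Let all costs equal $\rho$, and let $s\ge1$ of the modes be redundant, with any
sizes. Then $\rho\,(s/4-\gamma)\le\Gamma(r)\le\rho s/e$.
\end{corollary}

\noindent Under heavy-tailed costs the whole risk can be much smaller than $\rmax$.
The second error term then keeps the formula accurate.

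\begin{corollary}[power-law costs]\label{cor:zipf}
Fix $\alpha>1$. Let $\rho_j=j^{-\alpha}$ and let all modes have size $m\ge2$. As
$k\to\infty$ and $r/k\to\infty$, uniformly in $m$,
\[
\frac{\Rsc(k)}{\Ropt(k)}=(1+o(1))\Big(\frac{\alpha m}{m+\alpha-1}\Big)^{\alpha}.
\]
\end{corollary}

\noindent For large modes the best score thus needs about $\alpha^{\alpha/(\alpha-1)}$
times the budget of greedy coverage to reach the same risk.

\subsection{Extensions: class quotas, soft modes and overlapping modes}\label{sec:ext}

\paragraph{Class quotas.} Let labels split $P$ into $C$ classes. A \emph{balanced
selector} fixes quotas $\mathbf k=(k_1,\dots,k_C)$, none larger than its class, and
keeps the $k_c$ highest scores in class $c$. Labels may cut across modes. Call the
intersection of mode $j$ and class $c$ a \emph{cell}, and let $m_{jc}$ be its size.
We allow any score that satisfies Definition~\ref{def:nc} with cells in place of
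modes, and write $\Rsc(\mathbf k)$ for the infimum of the expected risk.

\paragraph{Soft modes.} We also let a mode be learned gradually. For finite measures
$\nu_j$ on $(0,1]$, and with $0^0=1$, put
\begin{equation}\label{eq:soft}
\R(S)=\sum_j\int(1-t)^{|S\cap P_j|}\,\nu_j(dt),\qquad \rho_j=\int t\,\nu_j(dt).
\end{equation}
Here $\rho_j$ is the gain from the first point of mode $j$. A hard mode has mass
$\rho_j$ at $t=1$.

For example, take features $\varphi_i=w_j+\eta\xi_i\in\mathbb R^d$ for $i\in P_j$,
where $\eta>0$ and all the $w_j$ and $\xi_i$ are orthonormal. Take the spiked
covariance $\Sigma=\eta^2I+\sum_j\sigma_jw_jw_j^\top$ with $\sigma_j>0$. The Gram
matrix of $n$ points from one mode is $\one\one^\top+\eta^2I$. Hence the projector
$\Pi_S$ onto the selected features satisfies
\[
\tr\big((I-\Pi_S)\Sigma\big)=\eta^2(d-|S|)+\sum_j\frac{\sigma_j\eta^2}{|S\cap P_j|+\eta^2}.
\]
The first term is constant at a fixed budget. The second has the form
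\eqref{eq:soft} with $\nu_j(dt)=\sigma_j\eta^2(1-t)^{\eta^2-1}dt$, for every $\eta$.

\begin{theorem}[quotas and soft modes]\label{thm:quota}
For a risk of the form \eqref{eq:soft} and any labels and quotas, let
\[
W(\mathbf k)=\min\Big\{\sum_j\int\prod_c(1-tu_{jc})^{m_{jc}}\,\nu_j(dt):\
u_{jc}\in[0,1],\ \sum_jm_{jc}u_{jc}=k_c\text{ for all }c\Big\}.
\]
With $m_-$ and $\gamma$ computed from the cell sizes,
\[
W(\mathbf k)-C\gamma\rmax\ \le\ \Rsc(\mathbf k)\ \le\ W(\mathbf k).
\]
\end{theorem}

\noindent If the modes are hard and each lies inside one class, then
$W(\mathbf k)\ge W(\sum_ck_c)$. Balancing then improves on the water-filling risk by
at most $C\gamma\rmax$, whatever the labels, quotas and scores.

\begin{corollary}[what class balance buys]\label{cor:balance}
Take $r$ hard modes of size $m\ge2$ and cost $1$, total budget $r$, and
$1\le C\le r$. Let $\R_C$ be the least risk over all groupings of the modes into $C$
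classes, all quotas and all scores. Then
\[
r(1-1/m)^m-C\,(1/e+1/m)\ \le\ \R_C\ \le\ (r-C+1)(1-1/m)^m.
\]
In particular, $\R_C=(r-C)/e+O(1+r/m)$.
\end{corollary}

\noindent The gap therefore closes linearly in the number of labels. With $100$ modes
of $50$ points, $20$ coarse labels and budget $100$, no balanced score covers more
than $71.4$ modes in expectation. This idealizes the coarse-label CIFAR-100
experiment of \citet{bai2026}, whose two balanced scores cover $68.3$ and $57.0$
fine classes.

\paragraph{Equal modes.} Here the optimum is exact for every convex loss.

\begin{proposition}[equal modes, any convex loss]\label{prop:equal}
Let all modes have size $m$, and let $\R(S)=\sum_j\ell(|S\cap P_j|)$ with $\ell$
convex on $\{0,\dots,m\}$. Then a uniformly random $k$-set is optimal among
non-coordinated scores. That is, $\Rsc(k)=r\,\E\,\ell(X)$, where $X$ is the
hypergeometric count of one mode in such a set.
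\end{proposition}

\noindent For $\ell(n)=\rho\one[n=0]$ this gives $\Gamma(k)=\rho\,\delta_N(k)$, as
stated in Theorem~2 and Proposition~3 of \citet{bai2026}. Their argument for the
lower bound reduces to mode-constant scores with random tie-breaking, and that
reduction does not apply to general noise whose ranges overlap across modes. Our
proof is different and covers that case.

\paragraph{Overlapping modes.} A general \emph{coverage risk} is
$\R(S)=\sum_{A}w_A\one[S\cap A=\emptyset]$, with weights $w_A\ge0$ on the nonempty
subsets of $P$. The partition $(P_j)$ now only records which points share a score
law. Facility location with any kernel $K\ge0$ is an example, because
\[
\sum_x\Big(\max_{i\in P}K_{xi}-\max_{i\in S}K_{xi}\Big)
=\sum_x\int_0^{\max_{i\in P}K_{xi}}\one\big[S\cap\{i:K_{xi}>s\}=\emptyset\big]\,ds .
\]

\begin{proposition}[arbitrary coverage risks]\label{prop:overlap}
For a coverage risk and $1\le k<N$, put $\rmax=\max_i\sum_{A\ni i}w_A$. Let $W(k)$ be
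the minimum of $\sum_Aw_A\prod_{i\in A}(1-u_i)$ over mode-constant $u\in[0,1]^P$ with
$\sum_iu_i=k$. Then $W(k)-2\rmax\le\Rsc(k)\le W(k)$.
\end{proposition}

\subsection{Scope and qualifications}\label{sec:scope}

\paragraph{The constants.} Neither leading constant in \eqref{eq:main} can be lowered.

\begin{proposition}[sharpness]\label{prop:sharp}
\emph{(i)} For every $k\ge1$ and $m\ge2$ there is an instance with $m_-=m$ and
$W(k)-\Rsc(k)=(1-1/m)^m\rmax$.
\emph{(ii)} For every $b>1$ there are instances with that value of $b$ along which
$\liminf\,(W(k)-\Rsc(k))/\lambda\ge b-1$.
\end{proposition}

\paragraph{Submodularity is not enough.} Consider one mode with $N\ge2k$ points and
the risk $(k-|S|)_+$, whose reduction is monotone and submodular. Every top-$k$ set
has risk zero, while independent sampling with mean size $k$ has risk of order
$\sqrt k$. The bounded error above is thus a property of coverage.

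\paragraph{Partially aligned representations.} Bai and Zhi ask how the risk
interpolates when the selector's representation only partly reveals the modes. We
answer one formalization, at budget $k=r$. Here the mode $j(i)$ of each point is
random, and the selector may be any function of the representation, adaptive or not.

\begin{proposition}[partial alignment]\label{prop:align}
Let all $r$ modes have cost $1$, and let $k=r\le N$. Suppose that the $j(i)$ are
independent given the representation $Z$. Put
\[
\mathcal A=\sum_j\max_{i\in P}\Pr[j(i)=j\mid Z]\ \in[1,r].
\]
Given $Z$, the least expected risk of any selector lies between $(r-\mathcal A)/e$
and $r-\mathcal A$.
\end{proposition}

\noindent An uninformative representation of identically distributed points has
$\mathcal A=1$, and one that identifies a point of every mode has $\mathcal A=r$. So
$\mathcal A$ plays the role of $C$ in Corollary~\ref{cor:balance}.

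\section{Related work}\label{sec:related}

\paragraph{Per-point valuation.} The model, the score class and the equal-mode
result are due to \citet{bai2026}, the closest earlier work. \citet{brajovic2026}
compute Shapley and Banzhaf values in a cluster model with unequal sizes and show
that they prune whole clusters too early. \citet{wang2024}, \citet{chi2025} and
\citet{tian2026} give conditions on the utility under which top-$k$ by a semivalue
works well. \citet{sekar2016} study test scores for stochastic submodular
maximization. Our results optimize over all non-coordinated scores on each given
instance.

\paragraph{Order sampling.} Top-$k$ with independent scores is the order sampling of
\citet{rosen1997a}, and logistic noise gives Pareto sampling \citep{rosen1997b}.
Asymptotic comparisons of fixed-size and independent sampling go back to
\citet{hajek1964}. \citet{zhang2027} applies such asymptotics to data selectors, and
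\citet{ruetz2022} bound inclusion probabilities of conditional Poisson sampling in
finite pools. Conditioning on the cutoff is a standard device \citep{duffield2007}.
Our upper bounds follow from the negative dependence proved by \citet{branden2012},
once the offsets are chosen by the usual convex potential for perturbed maximization
\citep{berthet2020}. The main new ingredients are the matching lower bounds,
Lemmas~\ref{lem:cut} and~\ref{lem:near}. Comparing a Bernoulli sum with a binomial
through the difference of their variances is an idea of \citet{ehm1991}.
Lemma~\ref{lem:swap} extends a two-sample identity of \citet{lehmann1951}, and we use
it in the manner of pipage rounding \citep{ageev2004}.

\paragraph{Coverage without coordination.} The program $W_\infty$ describes $k$
independent searchers who share one strategy, and \citet{collet2018} give its
solution. Theorem~\ref{thm:main}(c) shows that it also governs every non-coordinated
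score in large pools. The comparison of $W$ with $\Ropt$ is a form of the symmetry
gap of \citet{vondrak2013}, and the factor $1/e$ in Corollary~\ref{cor:count} is the
familiar correlation gap \citep{agrawal2012}.

\section{Limitations and conclusion}

For finite unequal modes we determine the optimal risk up to the error in
\eqref{eq:main}, not exactly. We do not know whether the term $1/m_-$ in $\gamma$ is
needed, or whether the constant $2$ in Proposition~\ref{prop:overlap} can be lowered
to $1/e$. The score that attains $W(k)$ uses the size and cost of each point's mode,
so it serves as a benchmark for practical valuations. Scores whose noise is dependent
within a mode are outside our analysis, and we report no experiments.

Within these limits, the best per-point score is essentially independent sampling at
the water-filling rates. A cutoff, whether global or inside a class, adds less than
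one mode's worth of coverage. Closing a gap of many modes therefore takes a
comparable number of quotas, or a selector that looks at what it has already chosen.

\appendix
\section*{Appendix}

App.~\ref{app:designs} states the two published facts that we use and constructs the
optimal score. App.~\ref{app:cut} proves Theorem~\ref{thm:quota} and the first lower
bound of Theorem~\ref{thm:main}(a). App.~\ref{app:near} proves the other two lower
bounds. App.~\ref{app:exact} proves parts (b) and (c) and
Proposition~\ref{prop:equal}. App.~\ref{app:rest} contains the remaining proofs.
Throughout, $I_i=\one[i\in S]$ and $K_j=|S\cap P_j|$. In lower bounds on the risk we
condition on $\omega$, so the scores are independent.

\section{Two sampling designs}\label{app:designs}

For positive weights $x$ on a finite set $V$, the \emph{conditional Poisson} law
$\CP_k(V,x)$ gives each $k$-subset $A$ of $V$ probability proportional to
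$\prod_{i\in A}x_i$. A \emph{Pareto sample} consists of the indices of the $k$
largest values $c_i+\epsilon_i$, where the $c_i$ are real and the $\epsilon_i$ are
i.i.d.\ standard logistic. A random set is \emph{negatively associated} if
nondecreasing functions of disjoint groups of the $I_i$ have nonpositive covariance.
This implies
\begin{equation}\label{eq:NA}
\E(1-t)^{|S\cap A|}\le\prod_{i\in A}(1-t\,\E I_i)\qquad(0\le t\le1).
\end{equation}
We use two published facts.
\begin{itemize}\itemsep1pt
\item[(F1)] A conditional Poisson law is strongly Rayleigh. It is therefore
negatively associated, and for every $A\subseteq V$ the count $|S\cap A|$ is
distributed as a sum of $|A|$ independent Bernoulli variables with parameters in
$[0,1]$ \citep{borcea2009}.
\item[(F2)] A Pareto sample is negatively associated \citep{branden2012}.
\end{itemize}

\begin{lemma}[prescribed inclusion probabilities]\label{lem:attain}
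Let $u\in[0,1]^r$ and let $\sum_jm_ju_j=k$ be an integer. There is a non-coordinated
score such that $S_v$ is negatively associated and $\Pr[i\in S_v]=u_j$ for $i\in P_j$.
\end{lemma}
\begin{proof}
Give uniform scores in $(1,2)$ to modes with $u_j=1$, and in $(-1,0)$ to modes with
$u_j=0$. Let $V$ be the set of remaining points, which we may assume nonempty. Write
$u_i=u_j$ for $i\in P_j$. The remaining budget $k'=\sum_{i\in V}u_i$ is an integer
with $0<k'<|V|$. For mode-constant $c\in\mathbb R^V$ define
\[
\Psi(c)=\E\max_{A\subseteq V,\,|A|=k'}\ \sum_{i\in A}(c_i+\epsilon_i)-\sum_{i\in V}u_ic_i .
\]
This function is continuous and is unchanged by adding a constant to $c$. By Jensen's
inequality it is at least $\max_A\sum_{i\in A}c_i-\sum_iu_ic_i$. The latter is
positively homogeneous, and it is strictly positive for nonconstant $c$ because
$0<u_i<1$. So $\Psi$ is coercive modulo constants and has a minimizer $c$.

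The maximizing set $A$ is almost surely unique. By dominated convergence, the
derivative of $\Psi$ in the offset of mode $j$ is $\E|A\cap P_j|-m_ju_j$. It vanishes
at the minimizer, so by symmetry each point of $P_j$ lies in $A$ with probability
$u_j$. Give $i\in V$ the score $1/(1+e^{-c_i-\epsilon_i})\in(0,1)$ and apply (F2).
\end{proof}

\noindent Apply Lemma~\ref{lem:attain} to the minimizer of \eqref{eq:W}, and use
\eqref{eq:NA} with $t=1$. This proves the upper bound of Theorem~\ref{thm:main}(a).
The same argument proves the upper bound of Proposition~\ref{prop:overlap}. Used
independently in each class, it proves the upper bound of Theorem~\ref{thm:quota}.

\begin{lemma}[conditioning on the cutoff]\label{lem:threshold}
Let $1\le k<N$. Let $\mathcal C$ be the family of laws $\CP_k(P\setminus\{z\},x)$ with
$z\in P$ and $x$ positive and mode-constant. For every non-coordinated score, the law
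of $S_v$ lies in the closed convex hull of $\mathcal C$.
\end{lemma}
\begin{proof}
Let $z^*$ be the point of rank $k+1$, let $\tau$ be its score, and put
$a_i(s)=\Pr[v_i>s]$. For $|A|=k$ and $z\notin A$, independence gives
\[
\Pr[S_v=A,\ z^*=z,\ \tau\in ds]
=\prod_{i\in A}a_i(s)\prod_{i\notin A\cup\{z\}}(1-a_i(s))\ \Pr[v_z\in ds].
\]
So, given $(z^*,\tau)=(z,s)$, the set $S_v$ is an independent sample from
$P\setminus\{z\}$ with mode-constant probabilities $a_i(s)$, conditioned on having
size $k$. The conditioning event has positive probability for almost every $(z,s)$.
Replacing $a_i$ by $\epsilon+(1-2\epsilon)a_i$ gives a member of $\mathcal C$, with
weights equal to the odds. It converges to the conditional law as $\epsilon\to0$.
\end{proof}

\section{The value of one cutoff}\label{app:cut}

Fix $V$, $x$ and $1\le k\le|V|$. Let $\pi_i^{(s)}$ be the inclusion probability of
$i$ under $\CP_s(V,x)$, and put
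\[
\pi_i=\pi_i^{(k)},\qquad \theta_i=\pi_i^{(k)}-\pi_i^{(k-1)},\qquad
\theta(A)=\sum_{i\in A}\theta_i .
\]

\begin{lemma}[covariance bound]\label{lem:cov}
The vector $\theta$ is a probability vector. Under $\CP_k(V,x)$, for $i\ne l$,
\[
0\le-\Cov(I_i,I_l)\le\pi_i\theta_l .
\]
\end{lemma}
\begin{proof}
Let $\pi'_l$ be the inclusion probability of $l$ under
$\CP_{k-1}(V\setminus\{i\},x)$. It equals $\Pr[l\in S\mid i\in S]$ at size $k$, so
$-\Cov(I_i,I_l)=\pi_i(\pi_l^{(k)}-\pi'_l)$. It also equals
$\Pr[l\in S\mid i\notin S]$ at size $k-1$, which is at least $\pi_l^{(k-1)}$ by (F1).
This gives the upper bound. The lower bound is (F1) at size $k$. Together they give
$\theta_l\ge0$ when $|V|\ge2$. Finally $\theta(V)=k-(k-1)=1$.
\end{proof}

The next inequality is known. We include a proof for completeness.

\begin{lemma}[product inequality]\label{lem:prod}
Let $n\ge2$, $y_1,\dots,y_n\le1$ and $\sum_ay_a=0$. Then
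$\prod_a(1-y_a)\ge1-\frac{n-1}n\sum_ay_a^2$.
\end{lemma}
\begin{proof}
With $z_a=1-y_a$, the claim is that $f(z)=n\prod_az_a+(n-1)\sum_az_a^2\ge n^2$ on the
simplex $z\ge0$, $\sum_az_a=n$. If some coordinate is zero, this follows from
Cauchy--Schwarz. Otherwise consider a minimizer with positive coordinates. If they
are all equal, then $f=n^2$. If, say, $z_1\ne z_2$, fix $z_1+z_2$ and the other
coordinates. Then $f$ is affine in $z_1z_2$, which lies in the interior of its range.
By minimality this affine function is constant, so some minimizer has a zero
coordinate.
\end{proof}

For a random set $S\subseteq P$ define $u_j=\E K_j/m_j$ and
\begin{equation}\label{eq:eps}
\varepsilon_j=\sup_{0<t\le1}\ \frac1t\Big[(1-tu_j)^{m_j}-\E(1-t)^{K_j}\Big]_+ .
\end{equation}
This measures the advantage of mode $j$ over independent sampling at the same rate.

\begin{lemma}[total advantage of one cutoff]\label{lem:cut}
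For every non-coordinated score and every $0\le k\le N$, the set $S_v$ satisfies
$\sum_j\varepsilon_j\le\gamma$.
\end{lemma}
\begin{proof}
The cases $k=0$ and $k=N$ are trivial. As a function of the law of $S$,
$\varepsilon_j$ is a supremum of continuous convex functions, so it is convex and
lower semicontinuous. By Lemma~\ref{lem:threshold} we may therefore assume that
$S\sim\CP_k(V,x)$, with $V=P\setminus\{z\}$ and $x$ mode-constant. Fix $t\in(0,1]$.

\emph{Step 1: one mode inside $V$.} Let $A=P_j\cap V$ and $n=|A|$, and suppose
$n\ge2$. The points of $A$ have a common inclusion probability $\pi$, and each has
$\theta_i=\theta(A)/n$. We claim that
\begin{equation}\label{eq:onemode}
(1-t\pi)^n-\E(1-t)^{K_j}\le t\,a_n\,\theta(A),\qquad
a_n=\frac{(n-1)^2}{n}\max_{0\le s\le1}s(1-s)^{n-2}.
\end{equation}
If $t\pi=1$ the left side is zero, so assume $t\pi<1$. By (F1), $K_j$ is a sum of
independent Bernoulli variables with parameters $p_1,\dots,p_n$, and
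$\sum_ap_a=n\pi$. Computing $\mathrm{Var}\,K_j$ in two ways gives, for distinct
$i,l\in A$,
\[
\sum_ap_a(1-p_a)=n\pi(1-\pi)+n(n-1)\Cov(I_i,I_l).
\]
By Lemma~\ref{lem:cov}, therefore,
\[
\sum_a(p_a-\pi)^2=-n(n-1)\Cov(I_i,I_l)\le(n-1)\,\pi\,\theta(A).
\]
Put $y_a=t(p_a-\pi)/(1-t\pi)$. Then $y_a\le1$, $\sum_ay_a=0$ and
$\E(1-t)^{K_j}=(1-t\pi)^n\prod_a(1-y_a)$. By Lemma~\ref{lem:prod}, the left side of
\eqref{eq:onemode} is at most
\[
\frac{n-1}n\,t^2(1-t\pi)^{n-2}\sum_a(p_a-\pi)^2
\le t\,\theta(A)\,\frac{(n-1)^2}n\,(t\pi)(1-t\pi)^{n-2}.
\]
This proves \eqref{eq:onemode}. For $n\le1$ the left side of \eqref{eq:onemode} is zero.

\emph{Step 2: the constants.} We have $a_2=1/2$. For $n\ge3$ the maximum is at
$s=1/(n-1)$, so $a_n=\frac{n-1}n\big(\frac{n-2}{n-1}\big)^{n-2}$. Using
$\ln(1+y)\ge2y/(2+y)$ for $y\ge0$,
\[
\ln a_n\le-\frac2{2n-1}-\frac{2(n-2)}{2n-3}=-1+\frac1{2n-3}-\frac2{2n-1}\le-1 .
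\]

\emph{Step 3: the mode containing $z$.} For every other mode, $n=m_j$ and $\pi=u_j$.
Let the mode containing $z$ have size $m$, so that $n=m-1$. If $m=1$, its
$\varepsilon_j$ is zero. Otherwise put $\zeta=t\,\E K_j\le t(m-1)$ and
$\psi(s)=(1-\zeta/s)^s$. Then $(1-tu_j)^m=\psi(m)$ and $(1-t\pi)^n=\psi(m-1)$. We
claim that
\[
\psi(m)-\psi(m-1)\le\frac t{2m}.
\]
For $m=2$ the difference is $\zeta^2/4\le t/4$. For $m\ge3$ and $s\in(m-1,m]$, put
$y=\zeta/s\le t(m-1)/s$. Since $\ln(1-y)\le-y$,
\[
\psi'(s)=(1-y)^s\Big[\ln(1-y)+\frac y{1-y}\Big]\le y\cdot y(1-y)^{s-1}
\le\frac{t(m-1)}s\cdot\frac1{2s}.
\]
The last step uses $y(1-y)^{s-1}\le s^{-1}(1-1/s)^{s-1}\le1/(2s)$ for $s\ge2$.
Integrating over $s$ proves the claim.

\emph{Step 4: summation.} The numbers $\theta(P_j\cap V)$ sum to one. If $m_-\ge4$,
no mode has $n=2$, so $\sum_j\varepsilon_j\le1/e+1/(2m_-)\le\gamma$. If
$m_-\in\{2,3\}$, then $\sum_j\varepsilon_j\le1/2+1/(2m_-)\le\gamma$, because
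$1/2-1/e<1/6$.
\end{proof}

\begin{proof}[Lower bound of Theorem~\ref{thm:quota}]
Given $\omega$, the selections in different classes are independent. Apply
Lemma~\ref{lem:cut} to each class, with its nonempty cells as the modes. This gives
rates $u_{jc}$ with $\sum_jm_{jc}u_{jc}=k_c$, and advantages $\varepsilon_{jc}$ with
$\sum_j\varepsilon_{jc}\le\gamma$. For numbers in $[0,1]$, telescoping shows that
$\prod_c\bar q_c-\prod_cq_c\le\sum_c(\bar q_c-q_c)_+$. Hence
\[
\E(1-t)^{K_j}\ge\prod_c(1-tu_{jc})^{m_{jc}}-t\sum_c\varepsilon_{jc}.
\]
Integrate against $\nu_j$ and sum over $j$. The result is
$\E\,\R(S)\ge W(\mathbf k)-\sum_{j,c}\rho_j\varepsilon_{jc}\ge W(\mathbf k)-C\gamma\rmax$.
\end{proof}

\noindent The case of hard modes and $C=1$ is the bound $\Rsc(k)\ge W(k)-\gamma\rmax$
of Theorem~\ref{thm:main}(a).

\section{Counting points just below the cutoff}\label{app:near}

Let $F_j$ be the distribution function of the scores in mode $j$. Let $Y_j$ be the
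$k$-th largest score outside $P_j$, with $Y_j=-\infty$ if there are fewer than $k$
such scores. Put $U_j=1-F_j(Y_j)$. Mode $j$ is missed exactly when all its scores are
below $Y_j$, so
\begin{equation}\label{eq:miss}
\E\,\R(S_v)=\sum_j\rho_j\,\E(1-U_j)^{m_j}.
\end{equation}

\begin{lemma}[budget inequalities]\label{lem:near}
We have $\sum_jm_j\E U_j\le k+m_+-1$. For every real $b\ge1$,
\[
\sum_j\E\min(m_jU_j,b)\le k+b+5b^{2/3}.
\]
\end{lemma}
\begin{proof}
The sum $\sum_jm_j\E U_j$ is the expected number of points whose score exceeds the
$Y_j$ of their own mode. Such a point is beaten by at most $k-1$ points outside its
mode and at most $m_+-1$ inside it. Its rank is at most $k+m_+-1$, which proves the
first claim.

For the second, put $\xi_i=1-F_j(v_i)$ for $i\in P_j$. This variable is uniform on
$[0,1]$. Call $i$ a \emph{candidate} if $v_i>Y_j$ and $\xi_i\le b/m_j$. The expected
number of candidates in mode $j$ is $\E\min(m_jU_j,b)$. At most $k$ candidates are
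selected, so it remains to count the rejected ones.

Condition on $v_i$ and on all scores outside $P_j$, and suppose that $i$ is a
candidate. It is beaten by $k-a$ points outside its mode, for some $a\ge1$. It is
beaten by $B\sim\mathrm{Bin}(m_j-1,\xi_i)$ points inside its mode. Thus its rank is
$k+1+B-a$, and it is rejected exactly when $B\ge a$.

Put $D=\lceil b+b^{2/3}\rceil$. The mean and variance of $B$ are at most $b$, so
Cantelli's inequality gives $\Pr[B\ge D]\le1/(1+b^{1/3})$. Stopping the Bernoulli
trials at their $a$-th success shows that
$\Pr[B\ge a+D]\le\Pr[B\ge a]\Pr[B\ge D]$. Therefore
\[
\Pr[B\ge a]\le(1+b^{-1/3})\,\Pr[a\le B<a+D].
\]
The event on the right says that the rank of $i$ lies in $\{k+1,\dots,k+D\}$. At most
$D$ points have such a rank. Removing the conditioning and summing over $i$, the
expected number of rejected candidates is at most
\[
(1+b^{-1/3})D\le(1+b^{-1/3})(b+b^{2/3}+1)\le b+5b^{2/3}.\qedhere
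\]
\end{proof}

\begin{proof}[Remaining bounds of Theorem~\ref{thm:main}(a)]
Jensen's inequality in \eqref{eq:miss} and the first claim of Lemma~\ref{lem:near}
give $\E\,\R(S_v)\ge W(k+m_+-1)$.

Now let $b=1+\ln(\rmax/\lambda)$. Taking $u=\min\{1,(b-1)/m_j\}$ in \eqref{eq:dual}
shows that $h_j\le\rmax e^{-(b-1)}+\lambda(b-1)=\lambda b$. Hence, for every
$U\in[0,1]$,
\[
\rho_j(1-U)^{m_j}+\lambda\min(m_jU,b)\ge h_j .
\]
Substitute $U=U_j$, take expectations and sum over $j$. By \eqref{eq:miss},
Lemma~\ref{lem:near} and \eqref{eq:dual},
\[
\E\,\R(S_v)\ge\sum_jh_j-\lambda\,(k+b+5b^{2/3})=W(k)-\lambda\,(b+5b^{2/3}).\qedhere
\]
\end{proof}

\section{Positivity, large pools and equal modes}\label{app:exact}

\begin{lemma}[swap inequality]\label{lem:swap}
Let $i,i'$ be distinct points of one mode and $l,l'$ distinct points of another. Let
$T$ be a set of $k-2$ other points. For every non-coordinated score,
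\[
\Pr[S_v=T\cup\{i,i'\}]+\Pr[S_v=T\cup\{l,l'\}]\ \ge\ 2\Pr[S_v=T\cup\{i,l\}].
\]
\end{lemma}
\begin{proof}
Negate the scores, so that the $k$ smallest values are selected, and condition on the
values of all points other than $i,i',l,l'$. Let $t_0$ be the largest of these values
in $T$, and $t_1$ the smallest outside $T$. Use $t_0=-\infty$ or $t_1=\infty$ if the
set in question is empty. If $t_0>t_1$, all three probabilities vanish.

Otherwise let $F$ and $G$ be the continuous distribution functions of the two modes.
Integrating over the larger value of the selected pair, the three probabilities are
\begin{gather*}
F^2(1-G)^2\big|_{t_0}+\int_{t_0}^{t_1}(1-G)^2\,d(F^2),\qquad
G^2(1-F)^2\big|_{t_0}+\int_{t_0}^{t_1}(1-F)^2\,d(G^2),\\
FG(1-F)(1-G)\big|_{t_0}+\int_{t_0}^{t_1}(1-F)(1-G)\,d(FG).
\end{gather*}
Put $\Delta=F-G$ and $H=(F+G)/2$. The first two, minus twice the third, equal
\[
\Delta^2\big|_{t_0}+2\int_{t_0}^{t_1}\Delta\,\big[(1-G)\,dF-(1-F)\,dG\big].
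\]
The bracket equals $(1-H)\,d\Delta+\Delta\,dH$. Integration by parts turns the whole
expression into
\[
H\Delta^2\big|_{t_0}+(1-H)\Delta^2\big|_{t_1}+3\int_{t_0}^{t_1}\Delta^2\,dH\ \ge\ 0.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $k>N-m_+$, rank one largest mode last. Every mode is then covered, so
$\Gamma(k)=0$. If $r\le k\le N-m_+$, then $\Ropt(k)=0$, while part (a) gives
$\Rsc(k)\ge W(k+m_+-1)>0$.

It remains to treat $k<r$. The optimal $k$-sets are those with one point in each of
$k$ costliest modes. Suppose that such modes can be chosen with at most one of them
redundant. Rank the chosen singletons first, the chosen redundant mode next, and all
other points last. This selects an optimal set.

Suppose instead that every optimal set meets two redundant modes, and let $p$ be the
probability that $S_v$ is not optimal. Write an optimal set as $T\cup\{i,l\}$ with
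$i$ and $l$ in redundant modes, and choose further points $i'$ and $l'$ of those
modes. The sets $T\cup\{i,i'\}$ and $T\cup\{l,l'\}$ are not optimal, so
Lemma~\ref{lem:swap} gives $\Pr[S_v=T\cup\{i,l\}]\le p/2$. Summing over optimal sets
gives $1-p\le\binom Nkp/2$. Hence $p$ is bounded below uniformly in the score. There
are finitely many non-optimal sets, so $\Gamma(k)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For the lower bound, Lemma~\ref{lem:threshold} lets us assume that
$S\sim\CP_k(V,x)\in\mathcal C$. This is the law of $k$ i.i.d.\ draws from $V$, with
probabilities proportional to $x_i$, conditioned on being distinct. Without the
conditioning, the expected risk is at least $W_\infty(k)$. Each mode has at least
$m-1$ points of equal weight in $V$, so each point has probability at most $1/(m-1)$.
A repetition therefore has probability at most $\binom k2/(m-1)$. Since
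$0\le\R\le\sum_j\rho_j$, conditioning lowers the expected risk by at most
$\binom k2\sum_j\rho_j/(m-1)$.

For the upper bound, take a probability vector $p$ with positive entries. For
$i\in P_j$, let $-v_i$ be the first arrival of an independent Poisson process of rate
$p_j/m_j$. Then $S_v$ consists of the first $k$ distinct points to arrive. It
contains the points of the first $k$ arrivals, whose modes are i.i.d.\ with law $p$.
So $\E\,\R(S_v)\le\sum_j\rho_j(1-p_j)^k$. Take the infimum over $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equal}]
For an $m$-subset $A$ of $P$, the quantity $\E\,\ell(|S_v\cap A|)$ depends only on
the vector $n=(|A\cap P_j|)_j$. Call it $Q(n)$, and let $e_j$ be the $j$-th unit
vector. We first show that $Q$ is convex along each direction $e_j-e_{j'}$.

Suppose that $n_1,n_2\ge1$, so that both are at most $m-1$. Choose $i\in A\cap P_1$,
$i'\in P_1\setminus A$, $l\in A\cap P_2$ and $l'\in P_2\setminus A$. Put
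$B=A\setminus\{i,l\}$ and $g(s)=\ell(s+2)-2\ell(s+1)+\ell(s)\ge0$. Comparing the four
sets obtained by adding $\{i,i'\}$, $\{l,l'\}$, $\{i,l'\}$ or $\{i',l\}$ to $B$ gives
\[
Q(n+e_1-e_2)+Q(n-e_1+e_2)-2Q(n)
=\E\big[g(|S_v\cap B|)\,(I_i-I_l)(I_{i'}-I_{l'})\big].
\]
The product of the two differences is $+1$ if the selected points among the four are
exactly $\{i,i'\}$ or $\{l,l'\}$. It is $-1$ if they are exactly $\{i,l'\}$ or
$\{i',l\}$, and it is $0$ otherwise. Split the expectation according to
$T=S_v\setminus\{i,i',l,l'\}$. By Lemma~\ref{lem:swap} and symmetry within modes,
each $T$ contributes a nonnegative amount. This proves convexity.

A vector $n$ with two positive coordinates is a convex combination of the two vectors
obtained by merging one of these coordinates into the other. Induction on the number
of positive coordinates gives
\[
Q(n)\le\sum_j\frac{n_j}m\,Q(me_j)=\sum_j\frac{n_j}m\,\E\,\ell(K_j).
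\]
Average over a uniformly random $m$-set $A$, independent of $S_v$. The left side
becomes $\E\,\ell(X)$, and the right side becomes $\E\,\R(S_v)/r$. Scores that are
i.i.d.\ over the whole pool attain equality.
\end{proof}

\section{Corollaries and remaining propositions}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Here $\Ropt(r)=0$. Taking $u_j=1/m_j$ gives $W(r)\le\rho s/e$. For the lower bound,
put $\mu_j=m_ju_j$. A redundant mode has
$(1-u_j)^{m_j}\ge(1-\mu_j/2)_+^2\ge3/4-\mu_j/2$. A singleton has
$1-u_j\ge1/2-\mu_j/2$. Summing, with $\sum_j\mu_j\le r$, gives $W(r)\ge\rho s/4$.
Apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
All implied constants depend only on $\alpha$. Write $\lambda=n^{-\alpha}$ with
$n\ge1$ real, and put $f(x)=m(1-x^{\alpha/(m-1)})$ on $(0,1]$. This function is
decreasing and satisfies $0\le f(x)\le2\alpha\ln(1/x)$. Its integral is
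$\kappa=\alpha m/(m+\alpha-1)\in[1,\alpha]$. Comparison with the integral gives
\[
0\le\kappa n-\sum_{j\le n}f(j/n)\le2\alpha(1+\ln n).
\]
By \eqref{eq:water}, $k=\sum_{j\le\min(n,r)}f(j/n)$. If $n>r$, this would be at least
$\kappa r-O(\ln r)$, which contradicts $r/k\to\infty$. So eventually $n\le r$, and
$n\sim k/\kappa$.

For $j\le n$ we have $\rho_j(1-u_j)^m=\lambda(1-u_j)$. Therefore
\[
W(k)=\lambda\Big(\lfloor n\rfloor-\frac km\Big)+\sum_{n<j\le r}j^{-\alpha}
\sim n^{1-\alpha}\Big(1-\frac\kappa m+\frac1{\alpha-1}\Big)
=\frac{\kappa\,n^{1-\alpha}}{\alpha-1}\sim\frac{\kappa^\alpha k^{1-\alpha}}{\alpha-1}.
\]
Also $\Ropt(k)\sim k^{1-\alpha}/(\alpha-1)$. The error in \eqref{eq:main} is
$O(\lambda b)=O(k^{-\alpha}\ln k)$, which is negligible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balance}]
The cells are the modes, and the average of the $u_j$ is $1/m$. By Jensen's
inequality $W(\mathbf k)\ge r(1-1/m)^m$, so Theorem~\ref{thm:quota} gives the lower
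bound. For the upper bound, give each of $C-1$ modes its own label and quota $1$. Put
the other $r-C+1$ modes in one class with quota $r-C+1$. Then
$W(\mathbf k)=(r-C+1)(1-1/m)^m$.
\end{proof}

\begin{proof}[Lower bound of Proposition~\ref{prop:overlap}]
By Lemma~\ref{lem:threshold}, assume that $S\sim\CP_k(P\setminus\{z\},x)\in\mathcal C$.
Set $\pi_z=\theta_z=0$. Write $J_A=\one[S\cap A=\emptyset]$ and
$d(A)=\prod_{i\in A}(1-\pi_i)-\E J_A$. We claim that $d(A)\le\theta(A)$.

Let $i\notin A$. The function $J_A+|S\cap A|=\max(1,|S\cap A|)$ is nondecreasing in
$S$. So (F1) and Lemma~\ref{lem:cov} give
\[
\Cov(J_A,I_i)\le-\sum_{l\in A}\Cov(I_l,I_i)\le\pi_i\,\theta(A).
\]
Since $d(A\cup\{i\})=(1-\pi_i)\,d(A)+\Cov(J_A,I_i)$ and $d(\emptyset)=0$, the claim
follows by induction. With $\Phi(u)=\sum_Aw_A\prod_{i\in A}(1-u_i)$ we obtain
\[
\E\,\R(S)\ge\Phi(\pi)-\sum_i\theta_i\sum_{A\ni i}w_A\ge\Phi(\pi)-\rmax .
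\]
Average $\pi$ over the mode containing $z$ to get a mode-constant vector $u$ with sum
$k$. The coordinates that decrease lose less than $1$ in total. All partial
derivatives of $\Phi$ lie in $[-\rmax,0]$, so $W(k)\le\Phi(u)\le\Phi(\pi)+\rmax$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Take $k-1$ singletons and one mode of size $m$, all of cost $\rho$. Ranking the
singletons first gives $\Rsc(k)=0$. In \eqref{eq:W}, the multiplier
$\lambda=\rho(1-1/m)^{m-1}<\rho$ keeps all singletons and gives the large mode
$u=1/m$. So $W(k)=\rho(1-1/m)^m$.

(ii) Put $L=b-1$ and fix an integer $k>L$. Take $k$ singletons of cost $1$, and one
mode of size $m$ and cost $e^L$. For large $m$ the multiplier is $\lambda=1$. The
large mode receives budget $\mu=m(1-e^{-L/(m-1)})\to L$, and the singletons share the
rest. Hence $W(k)=e^{-L/(m-1)}+\mu\to b$. Ranking $k-1$ singletons first and the
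large mode next gives $\Rsc(k)\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
Write $p_{ij}=\Pr[j(i)=j\mid Z]$ and $q_j=\max_ip_{ij}$. Selecting a maximizing point
for each mode, and filling the budget arbitrarily, gives risk at most
$\sum_j(1-q_j)=r-\mathcal A$.

Conversely, fix an $r$-set $S$ and put $\mu_j=\sum_{i\in S}p_{ij}$. Since
$1-p\ge e^{-p}(1-p^2)$ on $[0,1]$, mode $j$ is missed with probability
\[
\prod_{i\in S}(1-p_{ij})\ge e^{-\mu_j}\Big(1-\sum_{i\in S}p_{ij}^2\Big)
\ge e^{-\mu_j}-q_j\mu_je^{-\mu_j}\ge e^{-\mu_j}-\frac{q_j}e .
\]
As $\sum_j\mu_j=r$, Jensen's inequality gives $\sum_je^{-\mu_j}\ge r/e$. Summing over
$j$ completes the proof.
\end{proof}

\end{document}
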